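# Optimal On-line Students with Finitely Many Weight Vectors for a Moving Perceptron Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Urakami, Miyoshi and Okada, a simple perceptron goes around a nonmonotonic true teacher with threshold $a$. A student receives the same Gaussian inputs but sees only the outputs of this moving teacher. Their student outperforms the moving teacher only temporarily. Within the order-parameter equations of the thermodynamic limit, we determine the best performance of students that keep finitely many weight vectors and update them along the current input. The updates may be general functions of time, internal potentials and observed output, and may use the model parameters. One $2\times2$ matrix equation bounds all such students at all times, and a student with two vectors attains the bound. For $a\ne\sqrt{2\ln2}$ and a freely chosen output function, the optimal generalization error is asymptotic to an explicit constant divided by the time $t$. If the length of the moving teacher is held fixed, the optimal error has order $t^{-1/2}$, $t^{-1}$ or $t^{-2/3}$ according as its learning rate is below, at or above a critical value. The original moving teacher tunes itself to that value.

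**Keywords:** on-line learning, generalization error, moving teacher, nonmonotonic teacher, lower bound, Riccati equation

## 1. Introduction

A learning machine estimates a rule from input-output examples. In on-line learning it processes each example once, so that all its knowledge must be carried by its weights [1]. When the input dimension is large, the weights are described by a few order parameters. One can then calculate the learning curve of a given rule and also ask for the best curve that any rule can produce.

Miyoshi and Okada [2] introduced a linear model in which the supervisor of the student is itself learning from a true teacher. Urakami, Miyoshi and Okada [3] treated a nonlinear version. There the true teacher is nonmonotonic, and the moving teacher and the student use perceptron learning. They found that the student's error can fall below that of the moving teacher but later returns to it. Hirama and Hukushima [4] extended this model to several moving teachers. They observed that a Hebbian student aligns with the true teacher even when there is only one moving teacher. These analyses of the nonlinear model concern particular students and give no bound over learning rules. Students that improve on the scaling law of their teacher have also been found in ridge regression [5], where the teacher is fixed.

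For direct supervision, Kinouchi and Caticha [6] optimized the update function by a conditional average, and they applied the method to drifting rules [7]. Inoue, Nishimori and Kabashima [8] carried it out for the nonmonotonic teacher. The moving teacher raises two further difficulties. The true output is never observed and affects only later outputs of the moving teacher. Moreover, with several order parameters, the rule with the greatest immediate gain need not be best at a later time [9].

In this paper we solve the optimization problem for the model of ref. 3, in the thermodynamic limit and for students with finitely many weight vectors. The optimal student estimates the true teacher and the moving teacher together. Its construction follows the ideas of ref. 6, Bayesian on-line learning [10] and the Kalman–Bucy filter [11]. We prove that it is optimal at every time and derive its asymptotic error with the exact constant. Except at one threshold, where no student of this class learns, the error with the best output function decays as $1/t$. We also show that among fixed-length perceptron teachers this rate occurs at exactly one learning rate.

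## 2. Model

The true teacher $\boldsymbol A$ and the moving teacher $\boldsymbol B$ are $N$-dimensional vectors. The components of $\boldsymbol A$ and of the initial value $\boldsymbol B^0$ are independent $\mathcal N(0,1)$ variables. At step $m$ a new input $\boldsymbol x^m$ with independent $\mathcal N(0,1/N)$ components is drawn. We put $t=m/N$ and measure lengths and overlaps by $(\boldsymbol X,\boldsymbol Y)=\boldsymbol X\cdot\boldsymbol Y/N$.

Let $l$ be the length of $\boldsymbol B$ and $R_B$ its direction cosine with $\boldsymbol A$. The internal potentials and outputs of the teachers are

$$
y=\boldsymbol A\cdot\boldsymbol x,\qquad v=\boldsymbol B\cdot\boldsymbol x/l,\qquad d=T(y)=\operatorname{sgn}\big((y-a)y(y+a)\big),\qquad s=\operatorname{sgn}v,
$$

where $0<a<\infty$. Two constants occur throughout:

$$
\kappa=2e^{-a^2/2}-1,\qquad \nu=2e^{-a^2/2}+1 .
$$

Note that $\kappa=0$ exactly when $a=\sqrt{2\ln 2}$. The moving teacher uses perceptron learning,

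$$
\boldsymbol B^{m+1}=\boldsymbol B^m+\frac{\eta}{2}(d^m-s^m)\boldsymbol x^m. \tag{1}
$$

Its effective learning rate is $\gamma=\eta/l$. We consider two cases.

* The **free teacher** has constant $\eta>0$. This is the moving teacher of ref. 3.
* The **fixed-length teacher** has constant $\gamma>0$. Equivalently, it is rescaled to unit length after every step.

A **student** consists of any finite number $K$ of vectors, updated by

$$
\boldsymbol J_i^{m+1}=\boldsymbol J_i^m+f_i(t,u^m,s^m)\,\boldsymbol x^m,\qquad u=(\boldsymbol J_1\cdot\boldsymbol x,\dots,\boldsymbol J_K\cdot\boldsymbol x)^{\mathsf T}. \tag{2}
$$

The initial vectors have bounded length, may be zero, and are independent of $\boldsymbol A$ and $\boldsymbol B^0$. The functions $f_i$ are measurable and grow at most polynomially in $u$, locally uniformly in $t$. They may depend on $a$ and on the teacher's learning rate. Deterministic weight decay is included, since rescaling a vector by a known function of $t$ only changes the $f_i$.

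At time $t$ the student may select any nonzero linear combination $\boldsymbol J$ of its vectors. We denote the direction cosine between $\boldsymbol J$ and $\boldsymbol A$ by $R_J$. The student of ref. 3 has $K=1$.

As in refs. 2–4, the limit $N\to\infty$ is taken first. All our statements concern solutions of the resulting order-parameter equations.

Angle brackets denote Gaussian averages, and $\phi,\Phi$ are the standard normal density and distribution function. The relation $\preceq$ is the order on symmetric matrices, $\mathbf 1$ is the identity matrix, and $\sim$ between functions means that their ratio tends to one. The letters $c,C$ denote positive constants independent of $t$.

## 3. Theory

### 3.1 Generalization error

Put $h=(y,v)^{\mathsf T}$ and

$$
\Sigma=\langle hh^{\mathsf T}\rangle=\begin{pmatrix}1&R_B\\R_B&1\end{pmatrix},\qquad S=\langle hu^{\mathsf T}\rangle,\qquad Q=\langle uu^{\mathsf T}\rangle .
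$$

Given $u$, the vector $h$ is Gaussian with mean and covariance

$$
\hat h=(\hat y,\hat v)^{\mathsf T}=SQ^+u,\qquad P=\Sigma-SQ^+S^{\mathsf T}, \tag{3}
$$

where $Q^+$ is the pseudoinverse. The entry $p=P_{11}$ is the squared distance from $\boldsymbol A$ to the span of the student's vectors. Hence $1-R_J^2\ge p$.

The generalization error is the probability of disagreeing with $d$ on a new input. Its minimum over all output functions of $u$ is

$$
e(p)=\Big\langle\min_\pm\Pr(d=\pm1\mid\hat y)\Big\rangle .
$$

This is nondecreasing in $p$, because a larger $p$ corresponds to a noisier Gaussian observation of $y$. For small $p$, a value of $\hat y$ at a small distance $x$ from a threshold contributes $\Phi(-x/\sqrt p)$, up to an exponentially small term. The normal densities at the three thresholds sum to $\nu/\sqrt{2\pi}$. Integration gives

$$
e(p)\sim\frac{\nu}{\pi}\sqrt p\qquad(p\to0). \tag{4}
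$$

A simple perceptron with direction cosine $R$ has error $\epsilon(R)$, where

$$
\epsilon(R)=\Big\langle\Phi\Big(-\frac{T(y)\,yR}{\sqrt{1-R^2}}\Big)\Big\rangle,\qquad
\epsilon'(R)=\frac{1-2e^{-a^2/(2(1-R^2))}}{\pi\sqrt{1-R^2}} .
$$

Replacing $T(y)yR$ by $|yR|$ shows that $\epsilon(R)\ge\pi^{-1}\arccos|R|\ge\pi^{-1}\sqrt{1-R^2}$. Also $\epsilon(\pm1)>0$. Therefore

$$
(1-R^2)\,|\epsilon'(R)|\le\epsilon(R),\qquad \min_{|R|\le1}\epsilon(R)>0. \tag{5}
$$

### 3.2 Differential equations of order parameters

Two vectors with internal potentials $h_X,h_Y$ and update functions $f_X,f_Y$ obey the standard equation [1, 3]

$$
\frac{d}{dt}(\boldsymbol X,\boldsymbol Y)=\big\langle(h_X+f_X)(h_Y+f_Y)\big\rangle-(\boldsymbol X,\boldsymbol Y). \tag{6}
$$

For every centered variable $w$ that is jointly Gaussian with $y$,

$$
\langle T(y)w\rangle=\sqrt{2/\pi}\;\kappa\,\langle yw\rangle. \tag{7}
$$

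Let $\delta=\dot l/l$, where a dot denotes $d/dt$. Equations (1), (6) and (7) give

$$
\delta=-\frac{\gamma(1-\kappa R_B)}{\sqrt{2\pi}}+\frac{\gamma^2\epsilon(R_B)}2,\qquad
\dot R_B=\frac{\gamma(\kappa-R_B)}{\sqrt{2\pi}}-\delta R_B, \tag{8}
$$

with $R_B(0)=0$ and $l(0)=1$. Define

$$
\gamma_c=\frac{2(1-\kappa^2)}{\sqrt{2\pi}\,\epsilon(\kappa)} .
$$

The steady state of the free teacher is known [4]. We also need the rate of convergence to it.

**Lemma 1.** *For either teacher, $R_B,\gamma,\delta$ converge exponentially to limits $R_\infty\in(-1,1)$, $\gamma_\infty>0$ and $\delta_\infty$. For the free teacher, $R_\infty=\kappa$, $\gamma_\infty=\gamma_c$ and $\delta_\infty=0$. For the fixed-length teacher with $\kappa\neq0$, both $\delta_\infty$ and $|\kappa|-|R_\infty|$ have the sign of $\gamma-\gamma_c$.*

*Proof.* For the free teacher put $\rho=lR_B$, $\tau=l\sqrt{1-R_B^2}$ and $\eta_0=\eta/\sqrt{2\pi}$. Then

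$$
\dot\rho=\eta_0(\kappa-R_B),\qquad \dot\tau=-\eta_0\sqrt{1-R_B^2}+\frac{\eta^2\epsilon(R_B)}{2\tau}.
$$

We have $\dot l<0$ for large $l$ and, by (5), $\dot\tau>0$ for small $\tau$. The orbit thus stays in a compact subset of the half-plane $\tau>0$. By (5), the divergence of the vector field is

$$
-\frac{\eta_0}{l}-\frac{\eta^2}{2\tau^2}\big[\epsilon+R_B(1-R_B^2)\epsilon'\big]<0,
$$

so there is no periodic orbit.

The only fixed point has $R_B=\kappa$ and $\eta/l=\gamma_c$. The derivative of the field with respect to $(R_B,\tau)$ is triangular with negative diagonal, and $\partial R_B/\partial\rho>0$. The Jacobian with respect to $(\rho,\tau)$ therefore has positive determinant and negative trace. The fixed point is a hyperbolic sink, and the Poincaré–Bendixson theorem gives convergence to it.

For the fixed-length teacher, put $H(R)=R\epsilon(R)/(1-R^2)$. Equation (8) becomes

$$
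\dot R_B=\frac{\gamma^2}{2}(1-R_B^2)\Big[\frac{\gamma_c}{\gamma}H(\kappa)-H(R_B)\Big].
$$

By (5), $(1-R^2)^2H'=(1+R^2)\epsilon+R(1-R^2)\epsilon'>0$, and $H$ maps $(-1,1)$ onto $\mathbb R$. There is thus a unique fixed point, which is hyperbolic and attracting. It satisfies $H(R_\infty)=(\gamma_c/\gamma)H(\kappa)$. If $\kappa\ne0$, then $\delta_\infty=\gamma(\kappa/R_\infty-1)/\sqrt{2\pi}$ by (8), and the sign assertions follow. ∎

In particular, $\Sigma(t)\succeq c\mathbf 1$ and $c\le\gamma(t)\le C$ for all $t$.

Now put

$$
D=\operatorname{diag}(0,-\delta),\qquad z=\Big(y,\;v+\frac\gamma2(d-s)\Big)^{\mathsf T}.
$$

The vector $z$ consists of the teachers' internal potentials just after the update. Equation (6) reads

$$
\begin{aligned}
\dot\Sigma&=D\Sigma+\Sigma D-\Sigma+\langle zz^{\mathsf T}\rangle,\\
\dot S&=DS-S+\langle z(u+f)^{\mathsf T}\rangle,\\
\dot Q&=-Q+\langle(u+f)(u+f)^{\mathsf T}\rangle,
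\end{aligned} \tag{9}
$$

with $\Sigma(0)=\mathbf 1$ and $S(0)=0$.

### 3.3 Lower bound and optimal student

For any matrix $0\preceq P\preceq\Sigma(t)$, write $h=\hat h+\xi$, where $\hat h$ and $\xi$ are independent centered Gaussian vectors with covariances $\Sigma-P$ and $P$. Define

$$
\hat z(\hat h,s)=\langle z\mid\hat h,s\rangle,\qquad M(t,P)=\big\langle(z-\hat z)(z-\hat z)^{\mathsf T}\big\rangle . \tag{10}
$$

**Lemma 2.** *We have $0\preceq M\preceq\langle zz^{\mathsf T}\rangle$, and $P_1\preceq P_2$ implies $M(t,P_1)\preceq M(t,P_2)$. For bounded $t$ and $c\mathbf 1\preceq P\preceq\Sigma(t)$, the function $M$ is continuous, and uniformly Lipschitz in $P$.*

*Proof.* The first assertion holds for any conditional mean. For the second, write $\hat h_1=\hat h_2+\zeta$, with an independent Gaussian $\zeta$ of covariance $P_2-P_1$. The conditional law of $z$ given $(\hat h_1,s)$ equals that given $(\hat h_2,\zeta,s)$. Omitting $\zeta$ can only increase the error matrix.

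For the last assertion, write

$$
M=\langle zz^{\mathsf T}\rangle-\langle\Psi(\hat h,P)\rangle,\qquad \Psi=\sum_{s=\pm1}\Pr(s\mid\hat h)\,\hat z\hat z^{\mathsf T}.
$$

Differentiating the Gaussian density expresses the derivatives of $\hat z$ and $\Psi$ with respect to $(\hat h,P)$ through conditional moments of $\xi$ and $z$. The conditioning restricts $\xi$ to a half-plane, so for $P\succeq c\mathbf 1$ these moments grow at most polynomially in $\hat h$.

It remains to control the dependence through the covariance of $\hat h$. If this covariance moves along a segment $G_\lambda=(1-\lambda)G_0+\lambda G_1$, Gaussian interpolation gives, for each entry $\psi$ of $\Psi$ at fixed $P$,

$$
\frac{d}{d\lambda}\langle\psi\rangle=\frac12\big\langle\operatorname{tr}\big[(G_1-G_0)\nabla^2\psi\big]\big\rangle. \tag{11}
$$

This holds also for singular $G_0,G_1$ and proves the Lipschitz bound. Continuity in $t$ follows in the same way. ∎

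**Theorem 1.** *For either teacher and every $a>0$, the equation*

$$
\dot P=DP+PD-P+M(t,P),\qquad P(0)=\mathbf 1, \tag{12}
$$

*has a unique solution $P^*$ with $0\prec P^*(t)\preceq\Sigma(t)$ for all $t\ge0$. For every student of the form (2), the matrix (3) satisfies $P(t)\succeq P^*(t)$ for all $t$. One student with $K=2$ attains equality for all $t$.*

*Proof.* *Existence.* Put $U(t)=\exp\int_0^t(D-\tfrac12\mathbf 1)\,dt'$ and

$$
\Gamma[P](t)=U(t)\Big[\mathbf 1+\int_0^tU(t')^{-1}M(t',P(t'))\,U(t')^{-1}dt'\Big]U(t).
$$

Equation (12) says that $P=\Gamma[P]$. Replacing $M$ by $\langle zz^{\mathsf T}\rangle$ in this formula gives $\Sigma$, by (9). Lemma 2 therefore shows that $\Gamma$ preserves order and maps measurable paths with $0\preceq P\preceq\Sigma$ to paths with $U^2\preceq P\preceq\Sigma$. On the latter set $M$ is Lipschitz over each bounded time interval. Hence the Picard iterates $\Gamma^j[P]$ converge to a unique fixed point $P^*$.

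*Lower bound.* Fix a student. Since $Q$ may be singular, put

$$
W=S(Q+n^{-1}\mathbf 1)^{-1},\qquad P_n=\Sigma-WS^{\mathsf T}.
$$

Then $P_n(0)=\mathbf 1$, and $P_n\to P$ pointwise as $n\to\infty$. Differentiation gives $\dot P_n=\dot\Sigma-\dot SW^{\mathsf T}-W\dot S^{\mathsf T}+W\dot QW^{\mathsf T}$. Substituting (9), and writing $w^{\otimes2}=ww^{\mathsf T}$, we obtain

$$
\dot P_n=DP_n+P_nD+\big\langle(z-W(u+f))^{\otimes2}\big\rangle-\big\langle(h-Wu)^{\otimes2}\big\rangle .
$$

The last average equals $P_n-n^{-1}WW^{\mathsf T}\preceq P_n$. In the first average, $W(u+f)$ is a function of $(u,s)$. The conditional law of $z$ given $(u,s)$ depends only on $(\hat h,s)$, so this average is at least $M(t,P)$. Thus

$$
\dot P_n\succeq DP_n+P_nD-P_n+M(t,P).
$$

Integrating and letting $n\to\infty$ gives $P\succeq\Gamma[P]$. Since $\Gamma$ preserves order, $P\succeq\Gamma^j[P]\to P^*$.

*Attainment.* Start with $\boldsymbol J_1^0=\boldsymbol J_2^0=0$ and use

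$$
\boldsymbol J_i^{m+1}=\Big(1+\frac{D_{ii}}N\Big)\boldsymbol J_i^m+\big[\hat z_i(u^m,s^m)-u_i^m\big]\boldsymbol x^m,\qquad i=1,2, \tag{13}
$$

where $\hat z$ is computed with $P=P^*(t)$. The weight decay adds $SD$ to $\dot S$ and $DQ+QD$ to $\dot Q$.

Substitute $S=Q=\Sigma-P^*$. Then $(u,h)$ has the law of $(\hat h,h)$, and

$$
\langle z\hat z^{\mathsf T}\rangle=\langle\hat z\hat z^{\mathsf T}\rangle=\langle zz^{\mathsf T}\rangle-M(t,P^*).
$$

The equations for $S$ and $Q$ both reduce to the first line of (9) minus (12), so they are satisfied.

This solution is unique. Indeed, write $u$ as $S^{\mathsf T}\Sigma^{-1}h$ plus an independent Gaussian vector. The smoothness of $\hat z$ and formula (11) then show that the equations are locally Lipschitz in $(S,Q)$. Finally, (3) gives $P=P^*$. ∎

In (13), $\boldsymbol J_1$ estimates $\boldsymbol A$ and $\boldsymbol J_2$ estimates $\boldsymbol B/l$. All coefficients can be computed in advance from (8) and (12). The least generalization error of any student at time $t$ is

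$$
\epsilon^*(t)=e\big(P^*_{11}(t)\big).
$$

### 3.4 Reduction to three scalar equations

From now on $P=P^*$. Write

$$
P=\begin{pmatrix}p&\mu p\\ \mu p&q\end{pmatrix},\qquad r=q-\mu^2p>0 .
$$

Let $k=\langle\xi_2\mid\hat h,s\rangle$ and $\hat d=\langle d\mid\hat h,s\rangle$, and define

$$
\alpha=\frac{\gamma\kappa}{\sqrt{2\pi}},\qquad \beta=\frac{\gamma\langle dk\rangle}{2q},\qquad b=\delta+\beta,\qquad I=\frac{\langle k^2\rangle}{q^2},\qquad V=\frac{\gamma^2}4\big\langle(d-\hat d)^2\big\rangle .
$$

Let $e_1,e_2$ be the coordinate vectors. The vector $\xi-Pe_2\xi_2/q$ is independent of $(\hat h,s)$. Hence

$$
z-\hat z=\xi-\frac kq Pe_2+\frac\gamma2(d-\hat d)e_2 .
$$

By (7), $\frac\gamma2\langle d\xi\rangle=\alpha Pe_1$. Expanding (10) therefore turns (12) into

$$
\dot P=FP+PF^{\mathsf T}+Ve_2e_2^{\mathsf T}-I\,Pe_2e_2^{\mathsf T}P,\qquad F=\begin{pmatrix}0&0\\ \alpha&-b\end{pmatrix}. \tag{14}
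$$

This has the form of a Kalman–Bucy Riccati equation, but its coefficients depend on $P$. In the variables $p,\mu,r$ it becomes

$$
\frac{d}{dt}\frac1p=I\mu^2,\qquad \dot\mu=\alpha-(b+Ir)\mu,\qquad \dot r=V-2br-Ir^2, \tag{15}
$$

with $p(0)=r(0)=1$ and $\mu(0)=0$.

**Lemma 3.** *For all $t$,*

$$
cq^{-1/2}\le I\le Cq^{-1/2},\qquad V\le C\sqrt p,\qquad |\beta|\le C\sqrt p .
$$

*If $p,q\to0$ as $t\to\infty$, then $I\sim I_0/\sqrt q$ and $V\sim V_0\sqrt p$, where*

$$
I_0=\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{\phi(w)^2}{\Phi(w)\Phi(-w)}\,dw,\qquad V_0=\frac{\gamma_\infty^2\nu}{\sqrt2\,\pi}.
$$

*Proof.* Put $w=\hat v/\sqrt q$, which has variance $(1-q)/q$. The mean of a truncated normal variable gives

$$
k=\sqrt q\,\frac{s\phi(w)}{\Phi(sw)}=\chi\,\big(s-\langle s\mid\hat h\rangle\big),\qquad
\chi=\frac{\sqrt q\,\phi(w)}{2\Phi(w)\Phi(-w)}\le C(\sqrt q+|\hat v|). \tag{16}
$$

Thus $Iq=\langle\phi(w)^2/(\Phi(w)\Phi(-w))\rangle$. This is continuous and positive for $0<q\le1$, and is asymptotic to $I_0\sqrt q$ as $q\to0$ by dominated convergence. This proves the assertions about $I$.

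For the others, let $\xi'$ be an independent copy of $\xi$. Let $d',s'$ be the outputs at $h'=\hat h+\xi'$, and put

$$
\Delta=h-h',\qquad \bar h=(\bar y,\bar v)^{\mathsf T}=\tfrac12(h+h').
$$

The vector $\Delta$ has covariance $2P$ and is independent of $(\hat h,\bar h)$. The covariance of $\bar h$ is $\Sigma-P/2\succeq\Sigma/2$. Hence the density of $\bar h$, even after multiplication by $1+|\bar h|$, is bounded uniformly in $t$.

The event $d\ne d'$ occurs when an odd number of thresholds lie within $|\Delta_1|/2$ of $\bar y$. Consequently $\Pr(d\ne d')\le C\sqrt p$, and as $p\to0$,

$$
\Pr(d\ne d')\sim\frac{\nu}{\sqrt{2\pi}}\langle|\Delta_1|\rangle=\frac{\nu\sqrt{2p}}{\pi}.
$$

Let $\mathcal E=\{d\ne d',\,s\ne s'\}$. Given $\Delta$, this event confines $\bar h$ to a set of area at most $3|\Delta_1\Delta_2|$. Hence $\Pr(\mathcal E)\le C\sqrt{pq}$. Moreover,

$$
|\operatorname{Cov}(d,s\mid\hat h)|\le2\Pr(\mathcal E\mid\hat h)\le2\Pr(s\ne s'\mid\hat h)=\operatorname{Var}(s\mid\hat h). \tag{17}
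$$

Since $s$ is binary, regression on $s$ is linear. Thus

$$
\big\langle(d-\hat d)^2\big\rangle=\Big\langle\operatorname{Var}(d\mid\hat h)-\frac{\operatorname{Cov}(d,s\mid\hat h)^2}{\operatorname{Var}(s\mid\hat h)}\Big\rangle=2\Pr(d\ne d')+O(\sqrt{pq}).
$$

This proves the assertions about $V$.

Finally, (16) and (17) give $|\langle dk\rangle|\le2\langle\chi1_{\mathcal E}\rangle$. Given $\bar h$, the Gaussian variable $\bar v-\hat v$ has variance at most $q/2$ and mean

$$
\tfrac12e_2^{\mathsf T}P(\Sigma-P/2)^{-1}\bar h=O(\sqrt q\,|\bar h|).
$$

On $\mathcal E$ we have $|\bar v|\le|\Delta_2|/2$, and so $\langle\chi\mid\bar h,\Delta\rangle\le C\big(|\Delta_2|+\sqrt q\,(1+|\bar h|)\big)$. Integrating over $\bar h$ gives

$$
|\langle dk\rangle|\le C\big\langle(\sqrt q+|\Delta_2|)\,|\Delta_1\Delta_2|\big\rangle\le Cq\sqrt p,
$$

which is the bound on $\beta$. ∎

## 4. Results and discussion

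Recall that $p(t)$ is the least value of $1-R_J^2$, and $\epsilon^*(t)$ the least generalization error, among students of the form (2).

**Theorem 2.** *Consider the free teacher with any $\eta>0$. If $a\ne\sqrt{2\ln2}$, then as $t\to\infty$,*

$$
p(t)\sim\frac{8\nu^2}{\kappa^4\,t^2},\qquad
\epsilon^*(t)\sim\frac{2\sqrt2}{\pi}\left(\frac{2e^{-a^2/2}+1}{2e^{-a^2/2}-1}\right)^{2}\frac1t . \tag{18}
$$

*If $a=\sqrt{2\ln2}$, every student of the form (2) has $R_J=0$ at all times.*

**Theorem 3.** *Consider the fixed-length teacher with $a\ne\sqrt{2\ln2}$, and let $t\to\infty$.*

1. *If $\gamma<\gamma_c$, then $c/t\le p(t)\le C/t$, so that $\epsilon^*$ has order $t^{-1/2}$.*
2. *If $\gamma=\gamma_c$, then (18) holds, so that $\epsilon^*$ has order $t^{-1}$.*
3. *If $\gamma>\gamma_c$, then $p(t)\sim(Lt)^{-4/3}$ with $L=3I_0\alpha^2/\sqrt{8V_0\delta_\infty^3}$, so that $\epsilon^*$ has order $t^{-2/3}$.*

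*Proof of Theorems 2 and 3.* If $\kappa=0$, then $\alpha=0$, and (15) gives $\mu\equiv0$ and $p\equiv1$.

Let $\kappa\ne0$. By (4) it suffices to determine $p$. By Lemma 1 the cases are distinguished by the sign of $\delta_\infty$. Changing the signs of both $\alpha$ and $\mu$ leaves (15) unchanged, so we assume $\alpha>0$. Then $\mu>0$ for $t>0$. Put $\theta=\sqrt p$ and $\alpha_\infty=\lim\alpha$.

We use the following relaxation principle. Suppose that $x\ge0$ satisfies

$$
\dot x=\lambda(t)\big[a_0(t)-a_1(t)x-a_2(t)x^{3/2}\big],\qquad\lambda>0,\quad\int^\infty\lambda\,dt=\infty. \tag{19}
$$

Suppose also that the $a_j$ have finite nonnegative limits, and that those of $a_1,a_2$ are not both zero. Then $x$ tends to the unique nonnegative zero of the limiting bracket. Indeed, outside any neighborhood of that zero, the bracket is eventually bounded away from zero and points toward it.

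*Step 1: $p\to0$.* By Lemma 3, $b+Ir$ is bounded and $I\ge c$. The second equation of (15) gives $\mu\ge c$ for $t\ge1$. The first then gives

$$
p\le C/t. \tag{20}
$$

Consequently $V\to0$ and $b\to\delta_\infty$.

*Step 2: the case $\delta_\infty<0$.* Since $q\ge r$, we have $Ir\le C\sqrt r$. Hence $\dot r\ge r(-2b-C\sqrt r)$, which keeps $r$ bounded away from zero. So $I$ is bounded. For large $t$,

$$
\frac{d}{dt}\frac\mu r=\frac\alpha r-\Big(\frac Vr-b\Big)\frac\mu r\le C-\frac{|\delta_\infty|}2\,\frac\mu r .
$$

Since $r\le1$, it follows that $\mu$ is bounded. Thus $1/p\le1+Ct$. Together with (20), this proves part 1 of Theorem 3.

*Step 3: common estimates for $\delta_\infty\ge0$.* Since $|\mu p|\le\sqrt p$, equation (14) gives

$$
\dot q=2\alpha\mu p-2bq+V-Iq^2\le o(1)-cq^{3/2}.
$$

Hence $q\to0$, and $V\sim V_0\theta$. Put $\sigma=\mu\sqrt{p/r}$, so that $q=r(1+\sigma^2)$. From (15),

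$$
\dot\sigma=\alpha\sqrt{p/r}-\lambda\sigma,\qquad\lambda=\tfrac12(Iq+V/r).
$$

We have $2\lambda\ge I\mu^2p=-\dot p/p$, so the integral of $\lambda$ diverges. Also

$$
\frac{\alpha\sqrt{p/r}}{\lambda}\le\frac{2\alpha\sqrt{pr}}{V}\le C\sqrt r\to0 .
$$

By (19), $\sigma\to0$. Therefore

$$
q\sim r,\qquad Ir\sim I_0\sqrt r\to0,\qquad -\dot\theta/\theta=\tfrac12\sigma^2Ir=o(Ir). \tag{21}
$$

*Step 4: the case $\delta_\infty>0$.* By (15) and (21),

$$
\dot\mu=\alpha-(\delta_\infty+o(1))\mu,\qquad
\frac{d}{dt}\frac r\theta=V_0+o(1)-(2\delta_\infty+o(1))\frac r\theta .
$$

Thus $\mu\to\alpha/\delta_\infty$ and $q\sim r\sim V_0\theta/(2\delta_\infty)$. It follows that

$$
\frac{d}{dt}p^{-3/4}=\frac34p^{1/4}I\mu^2\to L .
$$

This proves part 3 of Theorem 3.

*Step 5: the case $\delta_\infty=0$.* By Lemma 1, $\delta$ decays exponentially, whereas $\dot\theta/\theta\to0$ by (21). Hence $\delta=o(\theta)$ and $b=O(\theta)$.

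Put $\Lambda=1/p+\mu^2/r$. Equation (15) gives, for large $t$,

$$
\dot\Lambda=2\alpha\frac\mu r-V\Big(\frac\mu r\Big)^2\le\frac{\alpha^2}V\le\frac C\theta\le C\sqrt\Lambda .
$$

Thus $\theta\ge\Lambda^{-1/2}\ge c/t$, and we may use (19) with $\lambda=\theta^{1/3}$.

For $\omega=r\theta^{-2/3}$, equations (15) and (21) give

$$
\dot\omega=\theta^{1/3}\big[V_0+o(1)-o(1)\,\omega-(I_0+o(1))\,\omega^{3/2}\big].
$$

Hence $\omega\to\omega_*=(V_0/I_0)^{2/3}$. This means that $Ir^2\sim V_0\theta$ and $Ir\sim I_0\sqrt{\omega_*}\,\theta^{1/3}$. Next,

$$
\frac{d}{dt}\big(\mu\theta^{1/3}\big)=\theta^{1/3}\big[\alpha-(I_0\sqrt{\omega_*}+o(1))\,\mu\theta^{1/3}\big],
$$

so that $Ir\mu\to\alpha_\infty$. Finally,

$$
\frac{d}{dt}\frac1\theta=\frac\theta2I\mu^2=\frac{\theta\,(Ir\mu)^2}{2Ir^2}\to\frac{\alpha_\infty^2}{2V_0}=\frac{\kappa^2}{2\sqrt2\,\nu}.
$$

This proves (18), and with it Theorem 2 and part 2 of Theorem 3. ∎

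For the threshold $a=0.5$ used in ref. 3, the perceptron student returns to $R_J=\kappa\approx0.765$. The optimal student has $1-R_J$ of order $t^{-2}$ and $\epsilon^*\approx11.8/t$.

Equation (18) can be compared with direct supervision. For a nonmonotonic student that sees the true outputs, ref. 8 obtains $(4/\pi)(\nu/\kappa)^2/t$ for perceptron learning with an optimized learning rate, and $0.883/t$ for the optimized update function. The optimal student of the free teacher beats the first value by a factor $\sqrt2$, although it never sees a true output. Its error exceeds the second by a factor of about $1.02(\nu/\kappa)^2$, and no finite number of additional vectors can reduce this factor. The number $2\sqrt2/\pi$ also occurs in Urbanczik's analysis of a directly supervised soft perceptron rule [12].

If the output must be that of a simple perceptron, as in ref. 3, the least error at time $t$ is exactly

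$$
\min_{|R|\le\sqrt{1-p(t)}}\epsilon(R).
$$

The lower bound follows from Theorem 1. To attain it, add to (13) a third random vector that is never updated. It stays orthogonal to $\boldsymbol A$ and $\boldsymbol J_1$, so mixing it with $\pm\boldsymbol J_1$ gives every $R$ in the stated range. For $a=0.5$, the minimum of $\epsilon$ at $R\approx0.905$ is therefore reached in finite time and kept forever. The students of refs. 3 and 4 pass through this minimum only transiently.

The fast rate for the free teacher has a simple cause. By (1),

$$
\sum_{j<m}(d^j-s^j)\boldsymbol x^j=\frac2\eta(\boldsymbol B^m-\boldsymbol B^0), \tag{22}
$$

and the right side has bounded length. The moving teacher errs on a positive fraction of the inputs, but its errors cancel in this sum. The same cancellation is familiar from the perceptron cycling theorem and from herding [13, 14]. It gives the optimal exponent with a single vector and without knowledge of $\eta$.

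**Proposition 1.** *Consider the free teacher with $\kappa\ne0$. Let $\boldsymbol J$ have length $l_J$, with $l_J(0)=1$. Put $\tilde u=\boldsymbol J\cdot\boldsymbol x/l_J$ and $\lambda=|\kappa|/\sqrt{2\pi}$. The rule*

$$
\boldsymbol J^{m+1}=\Big(1+\frac{\lambda}{Nl_J}\Big)\boldsymbol J^m+\operatorname{sgn}(\kappa)\big(s^m-T(\tilde u^m)\big)\boldsymbol x^m
$$

*satisfies $1-R_J=O(t^{-2})$.*

*Proof.* By (6), $l_J^2\ge e^{-t}$, so the rule is well defined. The vector $\boldsymbol Y=\boldsymbol J+2\operatorname{sgn}(\kappa)\boldsymbol B/\eta$ stays within bounded distance of $\boldsymbol J$. It has update function $\operatorname{sgn}(\kappa)(T(y)-T(\tilde u))$ and the additional drift $\lambda\boldsymbol J/l_J$. By (7), its total mean drift is $2\lambda\boldsymbol A-\lambda\boldsymbol J/l_J$. Hence $\frac{d}{dt}(\boldsymbol Y,\boldsymbol A)\ge\lambda$, and $(\boldsymbol J,\boldsymbol A)\ge\lambda t-C$.

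Let $\perp$ denote the component orthogonal to $\boldsymbol A$, and let $\rho$ be the length of $\boldsymbol Y_\perp$. Once $R_J>0$, the threshold estimate in the proof of Lemma 3 gives

$$
\big\langle(T(y)-T(\tilde u))^2\big\rangle\le C\sqrt{1-R_J^2}\le C(\rho+1)/l_J .
$$

Therefore

$$
\frac{d\rho^2}{dt}=-\frac{2\lambda}{l_J}(\boldsymbol J_\perp,\boldsymbol Y_\perp)+\big\langle(T(y)-T(\tilde u))^2\big\rangle\le\frac{-2\lambda\rho^2+C\rho+C}{l_J}.
$$

So $\boldsymbol Y_\perp$ and $\boldsymbol J_\perp$ are bounded, while $(\boldsymbol J,\boldsymbol A)$ grows at least linearly. ∎

The same substitution gives the rate of the Hebbian student $f=s$ of ref. 4, for one free teacher and $\kappa\neq0$. The vector $\boldsymbol Y=\boldsymbol J+2\boldsymbol B/\eta$ then has update function $d$. Its overlap with $\boldsymbol A$ changes at rate $\sqrt{2/\pi}\,\kappa$, and $\rho^2$ grows at rate one. Hence $1-R_J^2\sim\pi/(2\kappa^2t)$, which is slower than (18) by a full power of $t$.

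Equation (15) also explains Theorem 3. When the student accounts for the observed outputs, the uncertainty $r$ about the moving teacher has the linear decay rate $2b\approx2\delta_\infty$. If $\delta_\infty<0$, this uncertainty is amplified and never vanishes. If $\delta_\infty>0$, the teacher forgets its updates before the student has read them from its outputs. At $\delta_\infty=0$ neither loss occurs. The length of the free teacher converges, which forces $\delta_\infty=0$ for every $\eta$.

For $\kappa>0$, Lemma 1 shows that teachers with $\gamma<\gamma_c$ settle closer to the true teacher than the free teacher does. Yet these closer teachers give their optimal students the worst of the three exponents.

## 5. Conclusion

We have determined the optimal learning curve of a student supervised by a perceptron that goes around a nonmonotonic true teacher. The results hold in the thermodynamic limit for students of the form (2), and two weight vectors suffice to attain the optimum. For $a\ne\sqrt{2\ln2}$, the moving teacher of ref. 3 allows the error (18), and no student of this class has a smaller constant. A fixed-length teacher allows the same rate only at $\gamma=\gamma_c$. Below and above this value, the exponents are $1/2$ and $2/3$.

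The lower bounds do not cover students that store examples or whose number of vectors grows with $N$. They also do not cover times $t$ that grow with $N$.
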